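# The Sample Cost of One-Pass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

If the base classifiers err independently, then one-pass AdaBoost, run on the true distribution, produces the optimal Naive Bayes vote. We ask how large a training set it needs to do as well as Naive Bayes.

When the base classifiers have a common constant advantage, there is a sharp threshold. On the exponential scale, the number of examples needed is the reciprocal of the Bayes error. With fewer, the test error is exponentially larger than that of Naive Bayes, and skipping poor base classifiers does not repair this.

When the advantages are small, we compute the exponent of the test error exactly, on both sides of the threshold. For samples of subexponential size it is *half* the exponent of Naive Bayes, whatever the signal-to-noise ratio. Damping the voting weights by a factor $\nu$ changes the half to $1-\nu/2$.

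## 1 Introduction

Naive Bayes and one-pass AdaBoost both visit each of $n$ base classifiers once and give it a voting weight equal to half the log-odds that it is correct. Naive Bayes measures these odds on the training set as it stands. One-pass AdaBoost, proposed by Barutcuoglu, Long and Servedio [1], first reweights the examples as AdaBoost [6] does. This guards against redundant base classifiers at almost no computational cost.

What does the precaution cost when there is no redundancy? The analysis in [1] is carried out on the underlying distribution, and there it costs nothing. Reweighting by earlier classifiers does not change the advantage of an independent one, so the two algorithms produce the same vote [1, Claim 8]. On a sample of $m$ examples, however, each noisy voting weight perturbs the example weights, which adds noise to later voting weights. One might expect this feedback either to vanish once each advantage can be estimated accurately, or to collapse all the weight onto a few examples. For weak base classifiers we show that neither happens.

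**Contributions.** Section 2 treats independent classifiers with a common constant advantage. The Bayes error is then $e^{-nI+o(n)}$ for an explicit $I$, and Naive Bayes attains this exponent once $m\gg\ln n$. We prove that one-pass AdaBoost attains it if $\ln m\ge(1+\delta)nI$, and fails to if $\ln m\le(1-\delta)nI$. The failure extends to the PickyAdaBoost algorithm of [1], with any threshold.

Section 3 contains the main result, which gives the exact loss for weak base classifiers. Let $\gamma$ be the root mean square advantage, let $e^{-(1+o(1))J}$ be the test error of Naive Bayes on the same sample, and put $z=\min\{1,\ln(1+4\gamma^2m)/J\}$. Under mild growth conditions, one-pass AdaBoost has test error
$$\exp\left(-\frac{(1+o(1))\,J}{(\sqrt{2+2z}-\sqrt z)^2}\right).$$
For example, take $\gamma=n^{-1/4}$ and any $m$ with $\sqrt n\ll m\le e^{o(\sqrt n)}$. Naive Bayes has error $e^{-(2+o(1))\sqrt n}$, while one-pass AdaBoost has error $e^{-(1+o(1))\sqrt n}$. Throughout this range, reweighting reduces the effective sample size to about $1/(4\gamma^2)$.

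Berend and Kontorovich [2] give finite-sample bounds for Naive Bayes on this source, and Ng and Jordan [9] compare Naive Bayes with logistic regression. The closest exact results for boosting concern Gaussian data with $m$ proportional to $n$. Liang and Sur [8] treat the maximum-margin limit of AdaBoost. Tiomoko [13] treats the squared loss, the noise of randomized learners to first order in the step size, and a fixed number of gradient steps for losses with Lipschitz derivative, which excludes the exponential loss. Here we follow unboundedly many full AdaBoost steps, with samples ranging from sublinear to exponential size. We know of no earlier determination of the test error exponent of one-pass AdaBoost on a sample.

Several ingredients have precedents. The location of the threshold is the one that Chatterjee and Diaconis [3] find for importance sampling, and corresponds to the freezing point of the random energy model [5]. In those settings the unnormalized weights are independent, whereas AdaBoost's interact. The factor $1-\nu/2$ also occurs in the steady-state error of normalized LMS [11] and in training-margin bounds for boosting with shrinkage [12].

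## 2 Matching Naive Bayes takes exponentially many examples

**Definition 1 (Independent source)** *The label $y$ is uniform in $\{-1,1\}$. The bits $\zeta_t=yb_t(x)$, for $t=1,\dots,n$, are independent of each other and of $y$, with means $\mu_t$. Thus $b_t$ has advantage $\mu_t/2$. For $\alpha\in\mathbb R^n$, the test error of the vote $\mathrm{sgn}(\sum_t\alpha_tb_t)$ is*
$$\mathrm{err}(\alpha)=\Pr\Big[\sum_t\alpha_t\zeta_t<0\Big]+\tfrac12\Pr\Big[\sum_t\alpha_t\zeta_t=0\Big].$$

Given $m$ independent training examples $(x_i,y_i)$, define $\xi_t\in\{-1,1\}^m$ by $\xi_{t,i}=y_ib_t(x_i)$. We study the following algorithm, $\mathrm{OPAB}(\nu)$, where $\nu\in(0,1]$.

1. Let $w_1$ be the uniform distribution on $\{1,\dots,m\}$.
2. For $t=1,\dots,n$:

   (a) Compute $r_t=\langle w_t,\xi_t\rangle$ and set $\alpha_t=\operatorname{artanh}(\nu r_t)$.

   (b) Let $w_{t+1}$ be the distribution with $w_{t+1,i}\propto w_{t,i}e^{-\alpha_t\xi_{t,i}}$.
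3. Output $\mathrm{sgn}(\sum_t\alpha_tb_t)$.

To *skip* a round is to set $\alpha_t=0$ instead. To avoid infinite weights we skip any round with $|r_t|=1$. In our theorems, the probability that such a round occurs tends to zero.

One-pass AdaBoost is $\mathrm{OPAB}(1)$. Taking $\nu<1$ amounts to the smoothing of Schapire and Singer [10] with a constant smoothing parameter. *PickyAdaBoost* is $\mathrm{OPAB}(1)$ modified to skip rounds in which $|r_t|$ is below a threshold. *Naive Bayes* is $\mathrm{OPAB}(1)$ with $w_t$ kept uniform.

The normalizer in step 2(b) is $(1-r_t\tanh\alpha_t)\cosh\alpha_t$. So in a round that is not skipped,
$$\frac{w_{t+1,i}}{w_{t,i}}=\frac{1-\nu r_t\xi_{t,i}}{1-\nu r_t^2}.\tag{1}$$
Put $\rho_t=\|w_t\|_2^2$, the reciprocal of the usual effective sample size. Let $\mathbf E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. Then $\mathbf E_tr_t=\mu_t$, and the conditional variance of $r_t$ is at most $\rho_t$. We write "w.h.p." for "with probability tending to one over the training set", and use $o_P$ and $O_P$ for orders of magnitude in probability.

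For the rest of this section, every $\mu_t$ equals a constant $\mu\in(0,1)$, and $n\to\infty$. Let
$$\alpha^*=\operatorname{artanh}\mu,\qquad I=\ln\cosh\alpha^*=-\tfrac12\ln(1-\mu^2),\qquad\Delta=\sum_t|\alpha_t-\alpha^*|.$$
The majority vote is Bayes optimal, and its error is $e^{-nI+o(n)}$ by Cramér's theorem. Note that $1+\mu\zeta_t=e^{\alpha^*\zeta_t-I}$ and $\mathbf E(1+\mu\zeta_t)^{-1}=1$. Consequently
$$\mathrm{err}(\alpha)\le\prod_t\mathbf Ee^{-\alpha_t\zeta_t}\le e^{-nI+\Delta}.\tag{2}$$

The first lemma describes the example weights that the ideal voting weights would produce. It is a form of the importance sampling threshold of [3].

**Lemma 2** *Let $W_{t,i}=\prod_{u\le t}(1+\mu\xi_{u,i})^{-1}$ and $\overline W_t=\frac1m\sum_iW_{t,i}$. For each constant $\beta\ne I$ there is a $c>0$ such that the following hold w.h.p.*

*(i) If $\beta<I$ and $\ln m\le\beta n$, then $\overline W_n\le e^{-cn}$.*

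*(ii) If $\beta>I$ and $\ln m\ge\beta n$, then $\overline W_t\ge\frac12$ and $\max_iW_{t,i}\le me^{-cn}$ for all $0\le t\le n$.*

**Proof:** The function $h(q)=\ln\mathbf E(1+\mu\zeta_1)^{-q}$ has $h(1)=0$ and $h'(1)=I$. Hence $\omega=m^{1-q}e^{nh(q)}$ is $e^{-\Omega(n)}$ for some $q\in(0,1)$ in case (i), and for some $q\in(1,2]$ in case (ii).

In case (i), subadditivity of $s\mapsto s^q$ gives $\mathbf E\overline W_n^{\,q}\le\omega$.

In case (ii), $\mathbf E\max_i(W_{t,i}/m)^q\le\omega$. Independent centered variables satisfy $\mathbf E|\sum X_i|^q\le2\sum\mathbf E|X_i|^q$ for $1\le q\le2$ [15], so also $\mathbf E|\overline W_t-1|^q\le4\omega$.

Markov's inequality and a union bound finish the proof. □

**Theorem 3** *Suppose that $m/\ln n\to\infty$, and let $\beta$ be a constant.*

*(a) Naive Bayes has error $e^{-nI+o_P(n)}$.*

*(b) If $\beta>I$ and $\ln m\ge\beta n$, then w.h.p. one-pass AdaBoost has error at most $e^{1-nI}$.*

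*(c) If $\beta<I$ and $\ln m\le\beta n$, then there is a $c=c(\mu,\beta)>0$ such that w.h.p. one-pass AdaBoost has error at least $e^{-n(I-c)}$. The same holds for PickyAdaBoost with any threshold, which may depend on $n$, $m$ and $\mu$.*

**Proof:** (a) Hoeffding's inequality gives $\max_t|r_t-\mu|=o_P(1)$. So $\Delta=o_P(n)$, and (2) applies.

(b) By Chebyshev's inequality, w.h.p. $|r_t-\mu|\le n\sqrt{\rho_t}$ for all $t$. Assume this and the conclusion of Lemma 2(ii). If $\sum_{u<t}|\alpha_u-\alpha^*|\le1$, then
$$\rho_t\le\max_iw_{t,i}\le e^2\max_i\frac{W_{t-1,i}}{m\overline W_{t-1}}\le2e^{2-cn},$$
and so $|\alpha_t-\alpha^*|\le1/n$ for large $n$. By induction $\Delta\le1$, and (2) applies.

(c) Consider
$$F(\alpha)=\ln\Big(\frac1m\sum_ie^{-\sum_t\alpha_t\xi_{t,i}}\Big)+\sum_t\ln\cosh\alpha_t .$$
For either algorithm, $\tau_t=\tanh\alpha_t$ is $r_t$ or $0$, so the normalizer in round $t$ is $1/\cosh\alpha_t$. The average inside the logarithm is the product of the normalizers. Hence the output satisfies $F(\alpha)=0$.

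On the other hand, $F(\alpha^*,\dots,\alpha^*)=\ln\overline W_n$, and $F$ is 2-Lipschitz in the $\ell_1$ norm. By Lemma 2(i), w.h.p. $\Delta\ge c_0n$ for a constant $c_0>0$. The next claim converts this into a bound on the error.

**Claim 4** *There are $\delta,c'>0$, depending only on $\mu$ and $c_0$, such that for large $n$, every $\alpha$ with $\Delta\ge c_0n$ and $|\sum_t(\tau_t-\mu)|\le\delta n/2$ has $\mathrm{err}(\alpha)\ge e^{-n(I-c')}$.*

By Azuma's inequality, w.h.p. $|\sum_t(r_t-\mu)|\le\delta n/6$. If at most $\delta n/3$ rounds are skipped, the claim applies. Otherwise the vote uses at most $(1-\delta/3)n$ classifiers, and even the optimal rule on these has error at least $e^{-(1-\delta/3)nI-o(n)}$. (Theorem 3) □

**Proof of Claim 4:** Every term of $S=\sum_t(\alpha_t-\alpha^*)(\tau_t-\mu)$ is nonnegative. The indices with $|\alpha_t-\alpha^*|\ge c_0/2$ account for at least half of $\Delta$, and on them $|\tau_t-\mu|$ is bounded below. So $S\ge c_1\Delta$ for a constant $c_1\in(0,1]$. Set
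$$\delta=\frac{c_1}{2+4\alpha^*/c_0},\qquad\epsilon=\min\Big\{\frac16,\frac{\alpha^*\delta}{36}\Big\},\qquad\theta_t=\epsilon(\delta+\mu-\tau_t).$$
Then $|\theta_t|\le3\epsilon\le\frac12$ and $\sum_t\theta_t\ge\epsilon\delta n/2$.

Let $Q$ be the product distribution under which $\zeta_t$ has mean $\theta_t$. We have
$$\mathbf E_Q\sum_t\alpha_t\zeta_t\le\epsilon\big(\delta(n\alpha^*+\Delta)-S+\alpha^*\delta n/2\big)\le-\epsilon c_1\Delta/2 .$$
Since $|\sum_t\alpha_t\zeta_t|\le(1+\alpha^*/c_0)\Delta$, the sum is negative with $Q$-probability at least a positive constant.

The log-likelihood ratio of $Q$ to the source is $\sum_t(\ln(1+\theta_t\zeta_t)-\alpha^*\zeta_t+I)$. Under $Q$ its variance is $O(n)$, and its mean is at most
$$\sum_t(\theta_t^2-\alpha^*\theta_t+I)\le n(I-\alpha^*\epsilon\delta/4).$$
Chebyshev's inequality and a change of measure give $\mathrm{err}(\alpha)\ge\exp(-n(I-\alpha^*\epsilon\delta/4)-O(\sqrt n))$. □

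## 3 With weak base classifiers, one-pass AdaBoost loses up to half the exponent

We now let the advantages tend to zero, and allow them to differ. Define
$$\mu=\Big(\frac1n\sum_t\mu_t^2\Big)^{1/2},\qquad\kappa=\mu^2+\frac1m,\qquad V=n\kappa,\qquad J=\frac{n\mu^4}{2\kappa},\qquad\Lambda=\ln(m\kappa).$$
Fix $\nu\in(0,1]$ and $L\ge1$. Throughout this section we consider a sequence of sources and sample sizes with
$$\max_t|\mu_t|\le L\mu,\qquad m\mu\ge1,\qquad\kappa\ln n\to0,\qquad J\to\infty.\tag{3}$$
These conditions imply $\kappa\to0$, $\kappa\le2\mu$ and $V\ge2J\to\infty$. They place no upper bound on $m$, and they allow the signal-to-noise ratio $m\mu^2$ to tend to zero. Implied constants may depend on $\nu$, on $L$, and on the fixed order $q$ introduced in Section 3.2.

A standard moderate deviations estimate reduces the test error to two sums.

**Lemma 5** *For a deterministic sequence of weight vectors $\alpha$, put $M=\sum_t\mu_t\alpha_t$ and $v=\sum_t\alpha_t^2$. Suppose that $0<M=O(v)$, that $M^2/v\to\infty$, and that $\sum_t\alpha_t^2\min\{1,|\alpha_t|\}=o(v)$. Then $-\ln\mathrm{err}(\alpha)\sim M^2/(2v)$.*

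**Proof:** Let $N=M^2/v$ and $Z=-\frac1M\sum_t\alpha_t(\zeta_t-\mu_t)$. Uniformly in $\theta\in\mathbb R$,
$$\ln\mathbf Ee^{\theta(\zeta_t-\mu_t)}=(1-\mu_t^2)\theta^2/2+O(\theta^2\min\{1,|\theta|\}).$$
Hence $N^{-1}\ln\mathbf Ee^{uNZ}\to u^2/2$ for each real $u$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $Z$ satisfies a large deviation principle with speed $N$ and rate function $s^2/2$. So both $\Pr[Z>1]$ and $\Pr[Z\ge1]$ are $e^{-(1/2+o(1))N}$, and the error lies between them. □

Define the continuous function
$$\varphi_\nu(z)=\begin{cases}\dfrac{(2-\nu)^2}{\big(\sqrt{4-2\nu+2z/\nu}-\sqrt z\big)^2}&\text{if }0\le z\le\nu^2,\\[2ex]1&\text{if }z\ge\nu^2.\end{cases}$$

| $z$ | 0 | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| $\nu=1$ | 0.5 | 0.573 | 0.734 | 0.856 | 0.952 | 1 |
| $\nu=1/2$ | 0.75 | 0.833 | 0.964 | 1 | 1 | 1 |

Table 1: Values of $\varphi_\nu(z)$, the fraction of the Naive Bayes exponent that $\mathrm{OPAB}(\nu)$ attains.

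**Theorem 6** *Under (3), Naive Bayes has error $\exp(-(1+o_P(1))J)$, and $\mathrm{OPAB}(\nu)$ has error*
$$\exp\big(-(\varphi_\nu(\Lambda/J)+o_P(1))\,J\big).$$
*In particular, if $\Lambda=o(J)$, the ratio of the exponents tends to $1-\nu/2$, which is $1/2$ for one-pass AdaBoost.*

**Proof:** It suffices to prove the theorem along subsequences on which $\min\{\nu^2,2\Lambda/V\}$ tends to a limit $z$, and $m\mu^2$ either is bounded or tends to infinity. If $m\mu^2$ is bounded, then $\Lambda/J$ and $2\Lambda/V$ both tend to zero. Otherwise $J\sim V/2$. In both cases $\varphi_\nu(\Lambda/J)\to\varphi_\nu(z)$.

Let $e_t=\alpha_t^2|r_t|$. The main work is in the following claim.

**Claim 7** *For $\mathrm{OPAB}(\nu)$:*

*(i) w.h.p. no round is skipped, and we have $\sum_t\mathbf E\rho_t=O(V)$ and $\sum_te_t=o_P(V)$;*

*(ii) $\sum_tr_t^2=V/\varphi_\nu(z)+o_P(V)$.*

In a round that is not skipped, $|\alpha_t|\ge\nu|r_t|$. Therefore
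$$|r_t|^3=O(e_t),\qquad\text{and}\qquad(1+|\alpha_t|)^2=O(e_t)\ \text{ if }|r_t|>\tfrac12.\tag{4}$$
It follows that $|\alpha_t-\nu r_t|$, $|\alpha_t^2-\nu^2r_t^2|$ and $\alpha_t^2\min\{1,|\alpha_t|\}$ are all $O(e_t)$.

Granting the claim, we get $v=\nu^2V/\varphi_\nu(z)+o_P(V)$. The martingale $\sum_t\mu_t(r_t-\mu_t)$ has variance $O(\mu^2V)$, so
$$M=\nu n\mu^2+o_P(\mu V)=(1+o_P(1))\,\nu n\mu^2,$$
where we used $\kappa\le2\mu$. Thus $M^2/(2v)=(\varphi_\nu(z)+o_P(1))J$. On suitable events of probability tending to one, all these $o_P$ terms have deterministic bounds of the same order, and Lemma 5 applies.

For Naive Bayes the $r_t$ are independent and $\rho_t=1/m$. By Hoeffding's inequality, w.h.p. every $|r_t|\le\frac12$. Moreover $\mathbf Er_t^2=\mu_t^2+(1-\mu_t^2)/m$ and $\mathbf Er_t^4=O(\kappa^2)$. So (i) holds for Naive Bayes, and $\sum_tr_t^2=V+o_P(V)$. The same calculation gives the exponent $J$. (Theorem 6) □

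Here is the intuition for the factor of two when $\nu=1$. In each round the average training margin grows by about $\kappa$, while the logarithm of the training loss falls by about $r_t^2/2$. The loss is governed by the smallest margins, and in a subexponential sample these cannot lag far behind the average. So $r_t^2$ must average $2\kappa$, against $\kappa$ for Naive Bayes, although the mean of $r_t$ is unchanged.

The rest of the section proves Claim 7. We may assume $|\mu_t|\le\frac14$. If a probability vector $p$ is determined before round $t$, and $s=\langle p,\xi_t\rangle$, then direct calculation and Hoeffding's inequality give
$$\mathbf E_t[r_ts]=\mu_t^2+(1-\mu_t^2)\langle p,w_t\rangle,\qquad\mathbf E_ts^4=O\big((\mu_t^2+\|p\|_2^2)^2\big),\qquad{\Pr}_t\big[|s|>\tfrac12\big]\le2e^{-1/(32\|p\|_2^2)}.\tag{5}$$
When discussing a single round we usually drop the index $t$, and mark quantities for round $t+1$ with a prime.

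### 3.1 The example weights do not collapse

Let $c_2=\nu^2/96$ and $a=4L^2\kappa/c_2$. Then $\mu_t^2\le c_2a/4$ and $a\ge1/m$, and we may assume $a\le1$. Put $\sigma_t^2=\rho_t+a$. We measure the distance from $w_t$ to the well-spread distributions by
$$U_t=\min\Big\{\sum_i\pi_i^{3/2}w_{t,i}^{-1/2}\ :\ \pi\text{ a probability vector with }\max_i\pi_i\le a\Big\}.$$
Let $\pi_t$ be a minimizer. Hölder's inequality gives
$$w_t(A)\ge\pi_t(A)^3/U_t^2\quad\text{for every set }A\text{ of examples}.\tag{6}$$
In particular $U_t\ge1$, and $U_1=1$.

If $\rho_t<a/4$, the examples of weight at most $a/2$ have total weight at least $\frac12$. Taking $\pi$ to be $w_t$ conditioned on them shows that
$$\rho_t<a/4\quad\Longrightarrow\quad U_t\le\sqrt2.\tag{7}$$

**Lemma 8** *There are constants $\eta\in(0,\frac12]$ and $c,C>0$ such that $Y_t=U_t(1+\rho_t/a)^\eta$ satisfies*
$$\mathbf E_tY_{t+1}\le Y_t-c\,\sigma_t^2Y_t+Ca.$$

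**Proof:** By (1),
$$\frac{w_i}{w_i'}=\frac{(1-\nu r^2)(1+\nu r\xi_i)}{1-\nu^2r^2}\le1+\nu r\xi_i.$$
The bound $w_i/w_i'\le1+\nu r\xi_i$ also holds in a skipped round, where $r\xi_i=1$. Using the same $\pi$ in the next round gives
$$\frac{U'}U\le X:=\sum_ip_i\sqrt{1+\nu r\xi_i},\qquad\text{where }p_i=\frac{\pi_i^{3/2}w_i^{-1/2}}U.$$
Here $p$ is a probability vector, and $\langle p,w\rangle\le\frac aU\sum_i\sqrt{\pi_iw_i}\le a/U$. On $[-1,1]$ we have $\sqrt{1+u}\le1+u/2-u^2/12$. Since $\mathbf E_tr^2\ge\rho$, (5) gives
$$\mathbf E_tX\le1+\frac{\mu_t^2}2+\frac a{2U}-\frac{\nu^2\rho}{12}.\tag{8}$$

Next let $T=(a+\rho')/(a+\rho)$ and $s=\sum_iw_i^2\xi_i/\rho$. Note that $|X-1|\le|r|$ and $T\le1/\rho$. If $|r|\le\frac12$, then (1) gives $(w_i'/w_i)^2=1-2\nu r\xi_i+O(r^2)$. So in every case, for an absolute constant $C_0\ge4$,
$$X(T-1)\le-\frac{2\nu\rho}{a+\rho}\,rs+C_0r^2+\frac2\rho\,\mathbf 1\{|r|>\tfrac12\}.$$
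By (5), $\mathbf E_t[rs]\ge0$ and $\Pr_t[|r|>\frac12]=O(\rho^2)$. Hence $\mathbf E_t[X(T-1)]\le C_1(\mu_t^2+\rho)$ for an absolute constant $C_1\ge1$.

Take $\eta=\nu^2/(24C_1)$. Combining $T^\eta\le1+\eta(T-1)$ with (8), we obtain
$$\frac{\mathbf E_tY'}{Y}\le1+\mu_t^2+\frac a{2U}-4c_2\rho.\tag{9}$$
If $\rho\ge a/4$ and $U\rho\ge a/c_2$, the right side is at most $1-2c_2\rho\le1-c_2\sigma^2/3$.

Otherwise, (7) and $U\ge1$ show that $U=O(1)$ and $\rho=O(a)$. Then $\sigma^2Y=O(a)$, and (9) gives $\mathbf E_tY'\le Y+O(a)$. The lemma follows with $c=c_2/3$. □

**Lemma 9** *Claim 7(i) holds. Moreover,*
$$\sum_{t\le n}\mathbf E\sigma_t^2=O(V),\qquad\sum_{t\le n}\mathbf E[U_t\sigma_t^3]=o(V),\qquad\max_{t\le n+1}\ln(m\rho_t)\le\Lambda+o_P(V).$$

**Proof:** Since $Y_1\le2$, summing Lemma 8 gives $\sum_t\mathbf E[\sigma_t^2Y_t]=O(V)$. The first bound follows from $Y_t\ge1$. The second follows from $U_t\sigma_t^3\le\sqrt2\,a^\eta\sigma_t^2Y_t$ and $a\to0$.

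The process $Y_t+Ca(n+1-t)$ is a nonnegative supermartingale, so $\max_tY_t=O_P(V)$. Since $\rho_t\le aY_t^{1/\eta}$ and $\ln(ma)=\Lambda+O(1)$, the third bound follows.

Finally, $\|\pi_t\|_2^2\le a$. By (5), the event that $|\langle\pi_t,\xi_t\rangle|\le\frac12$ for all $t$ fails with probability at most $2ne^{-1/(32a)}$, which tends to zero by (3). On this event, (6) shows that the examples on which $b_t$ is right, and those on which it is wrong, each have $w_t$-weight at least $1/(64U_t^2)$. So no round is skipped, and $|\alpha_t|\le\ln(8U_t)$.

Considering $|r_t|\le\frac12$ and $|r_t|>\frac12$ separately, we get $e_t=O(U_t|r_t|^3)$ on this event. Since $\mathbf E_t|r_t|^3=O(\sigma_t^3)$, Markov's inequality gives $\sum_te_t=o_P(V)$. □

### 3.2 A family of potentials

Relative entropy is a familiar potential function for boosting [7]. We need a whole family, the Rényi divergences of $w_t$ from the uniform distribution:
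$$d_t(q)=\frac1{q-1}\ln\Big(m^{q-1}\sum_iw_{t,i}^q\Big).$$
These vanish at $t=1$ and are nondecreasing in $q$ [14]. Since $d_t(2)=\ln(m\rho_t)$, Lemma 9 gives, for $0<q<1$,
$$\max_td_t(q)\le\Lambda+o_P(V).\tag{10}$$

For $0\le q<1$, let $p_t$ now denote the probability vector with $p_{t,i}\propto w_{t,i}^q$. The ratio $w_i/p_i$ increases with $w_i$. So every nondecreasing function of $w_i$ has at least as large a mean under $w$ as under $p$, and therefore
$$1/m\le\|p_t\|_2^2\le\langle p_t,w_t\rangle\le\rho_t.\tag{11}$$
For $0<q<1$, Jensen's inequality gives $\sum_iw_i^{1+q}\le\rho^q$. Hence
$$\langle p_t,w_t\rangle\le\rho_t^q\big(e^{d_t(q)}/m\big)^{1-q}\le\sigma_t^2\,e^{(1-q)(d_t(q)-\Lambda)}.\tag{12}$$

Put $A_q=\nu q/(1-q)$ and $\lambda_q=1-\nu(1-q)/2$, and define
$$V_t=\sum_{u\le t}\Big(\mu_u^2+\frac1m\Big),\qquad R_t=\sum_{u\le t}r_u^2,\qquad B_t(q)=\sum_{u\le t}\Big(\langle p_u,w_u\rangle-\frac1m\Big).$$
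Then $V_n=V$, and $B_t(q)\ge0$ by (11).

**Lemma 10** *For each fixed $q\in(0,1)$, uniformly in $t\le n$,*
$$d_{t+1}(q)=A_q\big(V_t-\lambda_qR_t+B_t(q)\big)+o_P(V).\tag{13}$$
*Also, $\lambda_0R_n\le V+o_P(V)$.*

**Proof:** Let $s=\langle p,\xi\rangle$. In a round that is not skipped,
$$\ln(w_i'/w_i)=-\nu r\xi_i+\nu\lambda_0r^2+O(e_t),\tag{14}$$
$$\ln\sum_ip_i(w_i'/w_i)^q=-q\nu\,(rs-\lambda_qr^2)+O(e_t+r^2s^2).\tag{15}$$
For $|r|\le\frac12$ these are Taylor expansions of (1). For $|r|>\frac12$ they follow from (4), because both left sides have absolute value at most $2|\alpha|$. The left side of (15) equals $-(1-q)(d_{t+1}(q)-d_t(q))$.

By (5) and (11), $\mathbf E_t[r^2s^2]=O(\sigma_t^4)=O(U_t\sigma_t^3)$. By Lemma 9, the error terms in (14) and (15) therefore sum to $o_P(V)$. By the same estimate and Doob's inequality, replacing each $r_us_u$ by $\mathbf E_u[r_us_u]$ changes all partial sums by $o_P(V)$.

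By (5), these conditional means sum to
$$V_t+B_t(q)-\sum_{u\le t}\mu_u^2\langle p_u,w_u\rangle.$$
The last sum is at most $L^2\kappa\sum_u\rho_u=o_P(V)$. This proves (13).

For the final assertion, average (14) over $i$ and sum over the rounds. The same estimates apply with $q=0$, where $p$ is uniform and $B_t(0)=0$. They give
$$-\frac1m\sum_i\ln(mw_{n+1,i})=\nu(V-\lambda_0R_n)+o_P(V).$$
The left side is nonnegative by Jensen's inequality. □

### 3.3 Proof of Claim 7(ii)

If $z=0$, then (10) and (13) give $\lambda_qR_n\ge V-o_P(V)$ for every $q\in(0,1)$. Together with the last part of Lemma 10, this shows that $R_n/V\to1/\lambda_0=1/\varphi_\nu(0)$ in probability.

Now suppose $z>0$, and let $R_*=1/\varphi_\nu(z)$. By the quadratic formula, $R_*$ is the positive solution of
$$(1-\nu/2)R_*+\sqrt{zR_*}-z/(2\nu)=1.$$
The left side increases with $R_*$, and equals $1-(\nu-\sqrt z)^2/(2\nu)$ at $R_*=1$. So $R_*\ge1$. Hence $q_*=\sqrt{z/R_*}/\nu$ lies in $(0,1]$, and equals 1 exactly when $z=\nu^2$. Substituting $z=\nu^2q_*^2R_*$ yields, for $0<q<1$,
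$$\frac1{R_*}=1-\frac\nu2(1-q_*)^2,\qquad A_q(1-\lambda_qR_*)=\frac z2-\frac{\nu^2R_*(q-q_*)^2}{2(1-q)}.\tag{16}$$

**Lower bound.** We show that, uniformly in $t$,
$$R_t\ge R_*V-\frac{V-V_t}{\lambda_{q_*}}-o_P(V).\tag{17}$$

If $z<\nu^2$, then $\Lambda=zV/2+o(V)$. Applying (10), (13) and (16) at $q_*$ gives $V_t-\lambda_{q_*}R_t\le(1-\lambda_{q_*}R_*)V+o_P(V)$, which is (17).

If $z=\nu^2$, then $R_*=\lambda_{q_*}=1$, and (17) reads $R_t\ge V_t-o_P(V)$. In this case $\Lambda\to\infty$, so $n/m=o(V)$. The bound follows from $r_u^2\ge\mu_u^2+2\mu_u(r_u-\mu_u)$ and Doob's inequality.

**The term $B_n(q)$ is negligible for $q<q_*$.** Fix $q\in(0,q_*)$. Since $\lambda_q<\lambda_{q_*}$ and $V_t\le V$, (17) implies
$$V_t-\lambda_qR_t\le(1-\lambda_qR_*)V+o_P(V).$$
Also $\Lambda\ge zV/2-o(V)$. So by (13) and (16), there is a constant $\delta\in(0,z/4)$ such that w.h.p.
$$d_{t+1}(q)\le\Lambda-2\delta V+A_qB_t(q)\quad\text{for all }t\le n.\tag{18}$$
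By Lemma 9, w.h.p. we also have $A_qe^{-(1-q)\delta V}\sum_{t\le n}\sigma_t^2\le\delta V$.

On these two events, we show by induction that $d_t(q)\le\Lambda-\delta V$ for all $t$. It holds at $t=1$, where $d_1(q)=0$. If it holds through round $t$, then (12) gives
$$B_t(q)\le e^{-(1-q)\delta V}\sum_{u\le n}\sigma_u^2,$$
and (18) gives it for round $t+1$. The last display at $t=n$ now shows that $B_n(q)=o_P(V)$.

**Upper bound.** Since $A_q\lambda_q=A_q-\nu^2q/2$, equation (13) becomes
$$d_{n+1}(q)=\frac{\nu q}{1-q}(V-R_n)+\frac{\nu^2q}2R_n+o_P(V)\qquad\text{for each }q\in(0,q_*).$$
Take $q<q'<q_*$. The monotonicity $d_{n+1}(q)\le d_{n+1}(q')$ rearranges to
$$\Big(1-\frac\nu2(1-q)(1-q')\Big)R_n\le V+o_P(V).$$
Choosing $q$ and $q'$ arbitrarily close to $q_*$ and using (16), we get $R_n\le R_*V+o_P(V)$. With (17) at $t=n$, this proves the claim. □

### 3.4 Consequences

**Effective sample size.** We have $\mathbf E_tr_t^2=\mu_t^2+(1-\mu_t^2)\rho_t$ and $\sum_t\mathbf Er_t^4=o(V)$. Hence $\sum_t\rho_t=R_n-n\mu^2+o_P(V)$, and Claim 7 gives the following.

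**Corollary 11** *Under (3), if $\Lambda=o(J)$, then the example weights of one-pass AdaBoost satisfy*
$$\frac1n\sum_t\|w_t\|_2^2=(1+o_P(1))\Big(\mu^2+\frac2m\Big).$$

So in harmonic mean over the rounds, the effective sample size is $m/2$ when $m\ll1/\mu^2$. When $m\gg1/\mu^2$ it stays at $1/\mu^2$, where the noise in an estimated advantage equals a typical advantage, until $\Lambda$ becomes comparable to $J$.

**The choice of damping.** On any data, the normalizer of a round of $\mathrm{OPAB}(\nu)$ that is not skipped is
$$\frac{1-\nu r_t^2}{\sqrt{1-\nu^2r_t^2}}\le e^{-\nu(2-\nu)r_t^2/2},$$
as the power series of its logarithm shows. Damping therefore keeps a fraction $\nu(2-\nu)$ of the exponent in AdaBoost's training error bound [6]. By Theorem 6 it keeps at least a fraction $1-\nu/2$ of the Naive Bayes test exponent on independent sources satisfying (3). At $\nu=1/2$ both fractions are $3/4$.

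For constant advantages, Theorem 3 locates the threshold, but the exact exponent below it remains open.
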